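# An exact turnpike theorem for most discount factors in nonsmooth, nonconvex optimal growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the one-sector model of Kamihigashi and Roy, where the technology may be nonconvex and discontinuous, a patient economy settles near the golden rule. This paper asks for which discount factors its limit is exactly independent of its initial stock. Suppose that the golden rule is finite, unique, and reachable, and that marginal utility is Lipschitz near golden rule consumption. We show that for all discount factors $\delta$ close to one, outside a set $E$ with $\int_E d\delta/(1-\delta)<\infty$, all optimal paths from a given compact set of positive stocks converge to the modified golden rule. They do so at an exponential rate of at least $\sqrt{1-\delta}$. No curvature or continuity of the technology is assumed. Conversely, every such set $E$ is, near one, a set of exceptions for some continuously differentiable technology. The order of the rate is optimal, and Lipschitz continuity cannot be weakened to Hölder continuity. We also obtain a sharp bound on the measure of the discount factors at which nearby steady states coexist.

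*JEL classification:* C61; D90; O41

*Keywords:* Nonconvex technology; multiple steady states; turnpike; speed of convergence; logarithmic measure.

## 1 Introduction

When the technology is nonconvex, the long-run state of an optimally managed economy can depend on where it starts (Skiba [16], Dechert and Nishimura [1]). Patience weakens this dependence, since a temporary cost of transition counts for little against a permanent gain. It is less clear whether patience removes the dependence altogether.

Kamihigashi and Roy [8] studied a one-sector model with an increasing, upper semicontinuous production function and irreversible investment. They proved a neighborhood turnpike theorem: the limits of optimal paths approach the golden rule as the discount factor $\delta$ approaches one. This allows many steady states, each with its own basin, to persist at every $\delta<1$.

Results on convergence to a single point have required more structure. As noted in [8, Section 5], the theorem of Majumdar and Nermuth [9, Theorem 3.4] concerns a differentiable model with only one steady state near the golden rule. In convex models, Scheinkman [15] and Montrucchio [13] relied on curvature conditions. Gaitsgory et al. [5] and Grüne and Krügel [6] dispensed with convexity. To obtain exact convergence, they assumed strict dissipativity and a bound on total value loss in terms of one-period value loss.

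This paper imposes no condition of this kind on the technology, and measures the set of discount factors at which exact convergence fails. The appropriate measure is $d\delta/[\delta(1-\delta)]$, which we call logarithmic measure. It gives infinite mass to every interval $(\delta_0,1)$.

Suppose that the golden rule is finite and that marginal utility is Lipschitz near golden rule consumption. We show that whenever the neighborhood turnpike theorem of [8] applies, optimal paths converge to the modified golden rule for all $\delta$ close to one outside a set of *finite* logarithmic measure. If the golden rule is unique, convergence is exponential, at a rate that eventually exceeds any given multiple of $\sqrt{1-\delta}$.

These conclusions are sharp in three respects. Near one, every set of finite logarithmic measure lies in the exceptional set of some technology with a Lipschitz derivative. No rate of larger order than $\sqrt{1-\delta}$ holds for all technologies. Finally, if marginal utility is merely Hölder continuous, history can matter at every $\delta$ close to one. To our knowledge, neither this characterization of the exceptional sets nor a rate valid without curvature has appeared before.

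We use three tools. The first compares steady states that belong to different discount factors. It shows that, on a range of mutually accessible stocks, multiple steady states occur on a set of logarithmic measure at most absolute risk aversion times the range of output. The second is a quadratic estimate for the gain function of [1, 8, 9, 12] at its maximizer. Quadratic growth under almost every linear perturbation is a known phenomenon (e.g., Drusvyatskiy and Lewis [2]). We control its modulus as $\delta\uparrow1$, in the manner of the Wiman–Valiron theory of power series, where exceptional sets of finite logarithmic measure are standard (Hayman [7]). The third tool is a value loss inequality (cf. McKenzie [10]) obtained by deleting one period from an optimal path.

Section 2 describes the model. Section 3 derives the basic inequalities, Section 4 contains the turnpike results, and Section 5 shows that they are sharp. The longer arguments are collected in the appendices.

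## 2 The model

Given $x_0\ge0$ and $\delta\in(0,1)$, the planner solves

$$
v(x_0)=\max\sum_{t=0}^\infty\delta^tu(c_t)\quad\text{s.t.}\quad c_t=f(x_t)-x_{t+1},\quad r(x_t)\le x_{t+1}\le f(x_t).\tag{2.1}
$$

We call $y$ *feasible from* $x$ if $r(x)\le y\le f(x)$. A stock is a *steady state* if the constant path from it is optimal. Left and right limits of a function $h$ are written $h_-$ and $h_+$. The following assumptions, taken from [8], are in force throughout.

**Assumption 2.1.** $u:\mathbb R_+\to[-\infty,\infty)$ is continuous, strictly increasing, and strictly concave.

**Assumption 2.2.** (i) $f:\mathbb R_+\to\mathbb R_+$ is strictly increasing and upper semicontinuous, with $f(0)=0$. (ii) $r:\mathbb R_+\to\mathbb R_+$ is nondecreasing and lower semicontinuous, with $r_+(x)<x$ and $r(x)<f(x)$ for all $x>0$.

Part (i) makes $f$ right continuous, but its jumps may be dense. Reversible investment is the case $r=0$.

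**Assumption 2.3.** For all $\delta\in(0,1)$ and $x>0$, some feasible path from $x$ has utility greater than $-\infty$, and $\sum_t\delta^tu(f^t(x))<\infty$, where $f^t$ is the $t$th iterate of $f$.

Optimal paths then exist, $v$ is finite on $(0,\infty)$, and the Bellman equation holds. Define the discount rate, sustainable consumption, and the gain function by

$$
\rho=\frac{1-\delta}{\delta},\qquad g(x)=f(x)-x,\qquad \Gamma(x)=\delta f(x)-x=\delta\,[g(x)-\rho x].\tag{2.2}
$$

We rely on the following results of Kamihigashi and Roy.

**Lemma 2.1** ([8, Lemmas 3.1, 3.2; Propositions 3.1, 3.2, 4.4]).

(i) *Optimal capital paths are monotone. If $\{x_t\}$ and $\{y_t\}$ are optimal and $x_0<y_0$, then $x_1\le y_1$.*

(ii) *The limit of a bounded optimal capital path is a steady state.*

(iii) *If $\hat x>0$ maximizes $\Gamma$, then $\hat x$ is a steady state, and optimal capital paths from $x_0\ge\hat x$ never fall below $\hat x$.*

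The *logarithmic measure* $\lambda(E)$ of $E\subset(0,1)$ is the Lebesgue outer measure of $\{\ln\rho:\delta\in E\}$. For measurable $E$,

$$
\lambda(E)=\int_E\frac{d\delta}{\delta(1-\delta)}.\tag{2.3}
$$

If $\lambda(E)<\infty$, then $E$ occupies a vanishing fraction of $(\delta_0,1)$ as $\delta_0\uparrow1$, because that fraction is at most $\lambda(E\cap(\delta_0,1))$.

## 3 Fundamental inequalities

The results of this section hold over the whole range of discount factors and do not involve the golden rule.

### 3.1 Multiplicity of steady states

Let $x>0$ be a steady state, and let $y$ be feasible from $x$ with $g(y)>0$. Moving to $y$ and staying there is no better than staying at $x$. Hence

$$
u(g(y))-u(g(x))\le\rho\,[u(g(x))-u(f(x)-y)].\tag{3.1}
$$

We apply this on an interval $[a,b]$ satisfying

$$
0<a<b,\qquad r(b)\le a,\qquad b<f(a),\tag{3.2}
$$

so that each of its points is feasible from every other. We require $u$ to be differentiable on $[f(a)-b,f(b)-a]$, with

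$$
|\ln u'(c)-\ln u'(c')|\le A|c-c'|\quad\text{on that interval}.\tag{3.3}
$$

For twice differentiable $u$, this says that absolute risk aversion $-u''/u'$ is at most $A$.

**Lemma 3.1.** *Assume (3.2) and (3.3). Let $a\le x<y\le b$. If $x$ is a steady state at the discount rate $\rho$, and $y$ is one at the discount rate $\rho'$, then*

$$
\ln\rho'-\ln\rho\le A\,[f(y)-f(x)].
$$

*Proof.* Applying (3.1) in both directions gives

$$
\rho'\int_x^yu'(f(y)-z)\,dz\le u(g(y))-u(g(x))\le\rho\int_x^yu'(f(x)-z)\,dz .
$$

By (3.3), the second integrand is at most $e^{A[f(y)-f(x)]}$ times the first. □

Thus a larger steady state can go with a higher discount rate only to the extent that output is also larger. This limits how often steady states can coexist.

**Proposition 3.1.** *Assume (3.2) and (3.3). Let $N(\delta)$ be the number of steady states in $[a,b]$. There is a measurable function $n:(0,1)\to\mathbb Z_+$ such that $N\le2n+1$ almost everywhere and $\int n\,d\lambda\le A[f(b)-f(a)]$. In particular,*

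$$
\lambda\{\delta:N(\delta)\ge2\}\le A\,[f(b)-f(a)].\tag{3.4}
$$

*For each $A>0$, equality holds in (3.4) for some model.*

*Proof.* See Appendix A. □

One consequence is that steady states are generically finite in number, although Sard's theorem cannot be applied to $f$.

**Corollary 3.1.** *Suppose that $u$ has a locally Lipschitz derivative on $(0,\infty)$. Then for almost every $\delta$, each compact subset of $\{x>0:f_-(x)>x\}$ contains finitely many steady states.*

*Proof.* Since $r_+(x)<x$, each point of this set is interior to an interval satisfying (3.2). The interiors of countably many such intervals cover the set. Apply Proposition 3.1 to each of them. □

### 3.2 Value losses

Suppose that $g(z)>0$ and that $u$ is differentiable at $g(z)$. Define

$$
D_z(c)=c-g(z)-\frac{u(c)-u(g(z))}{u'(g(z))}.\tag{3.5}
$$

This function is convex and nonnegative, and it vanishes at $g(z)$. Along any feasible path,

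$$
\sum_{t=0}^T\delta^tc_t=f(x_0)+\sum_{t=0}^{T-1}\delta^t\Gamma(x_{t+1})-\delta^Tx_{T+1}.
$$

Also $g(z)/(1-\delta)=f(z)+\Gamma(z)/(1-\delta)$. If $\Gamma$ is bounded above, it follows that

$$
\sum_{t=0}^\infty\delta^t\,\frac{u(c_t)-u(g(z))}{u'(g(z))}\le f(x_0)-f(z)+\sum_{t=0}^\infty\delta^t\,[\Gamma(x_{t+1})-\Gamma(z)-D_z(c_t)].\tag{3.6}
$$

The next lemma says that an optimal path cannot move slowly through stocks with low gains, since it would then pay to skip one of them.

**Lemma 3.2.** *Let $\hat x>0$ maximize $\Gamma$, and let $u$ be differentiable at $g(\hat x)$. Write $D=D_{\hat x}$ and $\gamma=\Gamma(\hat x)-\Gamma$. Let $x,y,z>0$ be consecutive stocks on an optimal path. If $z$ is feasible from $x$ and $\hat x$ is feasible from $y$, then*

$$
\gamma(y)\le D(f(x)-z)+(1-\delta)D(f(y)-\hat x).\tag{3.7}
$$

*Proof.* For $k>0$, put

$$
L(k)=f(k)-f(\hat x)+\frac{u(g(\hat x))/(1-\delta)-v(k)}{u'(g(\hat x))}.
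$$

By the Bellman equation,

$$
L(k)\le D(f(k)-k')+\gamma(k')+\delta L(k')
$$

whenever $k'>0$ is feasible from $k$, with equality along optimal paths. Since $D\ge0$,

$$
\gamma(y)+\delta L(y)\le L(x)\le D(f(x)-z)+\gamma(z)+\delta L(z)\le D(f(x)-z)+L(y).
$$

Staying at $\hat x$ is feasible, so $L(\hat x)\le0$. Therefore $L(y)\le D(f(y)-\hat x)$, and (3.7) follows. □

## 4 The exact turnpike property

Two further assumptions are maintained in this section.

**Assumption 4.1.** $g$ attains a maximum $g^*>0$. Its smallest maximizer $x^*$, the *golden rule*, satisfies $g_->0$ on $(0,x^*]$.

This is the setting of [8, Section 5] when the golden rule is finite. We do not treat the case $x^*=\infty$. We call the golden rule *unique* if

$$
g(x)<g^*\ \text{ for all }x\ne x^*,\qquad\limsup_{x\uparrow\infty}g(x)<g^*.\tag{4.1}
$$

**Lemma 4.1** ([8, Lemma C.2; Propositions 5.1, 5.2]). *Let $x_0>0$.*

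(i) *Some feasible path from $x_0$ with positive consumption reaches $x^*$ in finite time and stays there.*

(ii) *If $r(x_0)\le x^*$ or (4.1) holds, then $\lim_{\delta\uparrow1}\lim_{t\uparrow\infty}x_t^\delta=x^*$ for any selection of optimal paths $\{x_t^\delta\}$ from $x_0$.*

Our only addition to the hypotheses of [8] concerns preferences.

**Assumption 4.2.** $u$ has a Lipschitz derivative on a neighborhood of $g^*$.

By (2.2) and upper semicontinuity, $\Gamma$ attains its maximum, and all its maximizers lie in $[0,x^*]$. Let $\hat x(\delta)$, the *modified golden rule*, be the smallest one. Since $g(\hat x(\delta))\ge g^*-\rho x^*$, we have $\hat x(\delta)\to x^*$ as $\delta\uparrow1$. Every maximizer at a given discount factor is at most every maximizer at a higher one. Hence $\hat x(\cdot)$ is nondecreasing, and the maximizer is unique for all but countably many $\delta$.

**Proposition 4.1.** *There is a set $E$ with $\lambda(E)<\infty$ and the following property. Let $x_0>0$, and suppose that $r(x_0)\le x^*$ or (4.1) holds. Then for all $\delta\notin E$ close to one, every optimal capital path from $x_0$ converges to $\hat x(\delta)$.*

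*Proof.* Let $\varepsilon>0$ be small, and put $U=(x^*-\varepsilon,x^*+\varepsilon)$. If $f$ is continuous at $x^*$, the closure of $U$ satisfies (3.2), and (3.3) for some $A$.

Suppose instead that $f$ jumps at $x^*$. By right continuity, $[x^*,x^*+\varepsilon]$ satisfies (3.2) and (3.3). As $x\uparrow x^*$, both $g(x)$ and $f(x)-x^*$ tend to $g_-(x^*)\in(0,g^*)$. Thus (3.1) with $y=x^*$ excludes steady states from $(x^*-\varepsilon,x^*)$ for all $\delta\ge1/2$.

In either case, Proposition 3.1 yields a set $E$ with $\lambda(E)<\infty$ such that $U$ contains at most one steady state for $\delta\in[1/2,1)\setminus E$. For $\delta$ close to one, $U$ contains $\hat x(\delta)$ and, by Lemma 4.1, the limit of every optimal path from $x_0$. All these points are steady states by Lemma 2.1, so they coincide. □

Our main result adds a speed of convergence whose order is the same for all technologies.

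**Proposition 4.2.** *Assume (4.1). There is a set $E$ with $\lambda(E)<\infty$ and the following property. For each $M>0$ and each compact $X\subset(0,\infty)$, there are $C>0$ and $\bar\delta<1$ such that*

$$
|x_t-\hat x(\delta)|+|c_t-g(\hat x(\delta))|\le C\exp\!\big(-Mt\sqrt{1-\delta}\,\big)\tag{4.2}
$$

*for all $\delta\in(\bar\delta,1)\setminus E$, all optimal paths with $x_0\in X$, and all $t\in\mathbb Z_+$.*

*Proof.* See Appendix B. □

The constant $C$ does not depend on $\delta$. For most patient planners, therefore, the time scale of adjustment is of smaller order than the square root of the effective horizon $1/(1-\delta)$, however flat or irregular the technology is at the golden rule.

## 5 Limits of the exact turnpike property

This section shows that the exceptional set, Assumption 4.2, and the rate in (4.2) all reflect features of the model. We take $r=0$. A production function is *admissible* for $u$ if Assumptions 2.2, 2.3, and 4.1 and condition (4.1) hold.

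We say that $x_0$ is *trapped at* $\delta$ if every optimal capital path from $x_0$ has a strictly smaller limit than every optimal capital path from $x^*$. The first result is the converse of Proposition 4.1.

**Proposition 5.1.** *Let $u$ be twice continuously differentiable near some $g^*>0$, with $u''(g^*)<0$. Let $\lambda(E)<\infty$. There is an admissible $f$, with a Lipschitz derivative and with $\max g=g^*$, such that each $x_0\in(0,x^*)$ is trapped at all $\delta\in E$ close to one.*

*Proof.* See Appendix C. □

Finiteness of logarithmic measure near one is thus the only restriction on the size of the exceptional set. Since $E$ can be open and dense, history can matter for a topologically typical discount factor near one, even though it does so only on a set of density zero.

With slightly less regular preferences, there may be no good discount factor near one at all.

**Proposition 5.2.** *There are a utility function $u$, whose derivative is locally Hölder continuous with every exponent less than one, and a continuously differentiable admissible $f$, such that each $x_0\in(0,x^*)$ is trapped at all $\delta$ close to one.*

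*Proof.* See Appendix C. □

Finally, the constant $M$ in (4.2) cannot be replaced by any prescribed function that diverges, even in a convex model.

**Proposition 5.3.** *Let $u=\ln$, and let $m(\delta)\to\infty$ as $\delta\uparrow1$. There are a concave, continuously differentiable admissible $f$ and a set $E'\subset[1/2,1)$ with $\lambda(E')=\infty$ such that, for each $\delta\in E'$, the optimal path from $x^*$ satisfies*

$$
\limsup_{t\uparrow\infty}\,|x_t-\hat x(\delta)|\exp\!\big(m(\delta)\,t\sqrt{1-\delta}\,\big)=\infty .
$$

*Proof.* See Appendix C. □

## Appendix A Proofs of Section 3 results

### A.1 The bound in Proposition 3.1

Let $Z$ be the set of pairs $(w,s)=(f(x),\ln\rho)$ such that $x\in[a,b]$ is a steady state at the discount rate $\rho$. We may assume that $Z$ is nonempty. Adapting Minty's [11] parametrization of a monotone relation, assign to each pair the number $\tau=2Aw-s$.

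If two pairs have $w<w'$, Lemma 3.1 gives $\tau'-\tau\ge A(w'-w)$. Hence $w=W(\tau)$ for a nondecreasing function $W$ with Lipschitz constant $1/A$. Extend $W$ by continuity to the closure of its domain, affinely across bounded gaps, and as a constant across unbounded gaps. The extension $W:\mathbb R\to[f(a),f(b)]$ has the same two properties. Put

$$
\sigma(\tau)=2AW(\tau)-\tau .
$$

Then $s=\sigma(\tau)$ on $Z$. Since $f$ is injective, $N(\delta)\le\#\sigma^{-1}(\ln\rho)$.

The function $\sigma$ is Lipschitz. By the area formula [4, Section 3.3], every measurable $S\subset\mathbb R$ satisfies

$$
\int_S|\sigma'(\tau)|\,d\tau=\int_{\mathbb R}\#\big(S\cap\sigma^{-1}(s)\big)\,ds.\tag{A.1}
$$

First let $S$ be the set where $\sigma'$ is zero or undefined. Then (A.1) shows that, for almost every $s$, $\sigma$ has a nonzero derivative at each point of $\sigma^{-1}(s)$.

Fix such an $s$. The points of $\sigma^{-1}(s)$ are isolated. As $\sigma(\tau)\to\mp\infty$ when $\tau\to\pm\infty$, they are finite in number. The signs of $\sigma'$ at these points alternate, and the first and last are negative. Thus $\#\sigma^{-1}(s)=2n+1$, where $n$ counts the points with $\sigma'>0$.

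Since $0\le AW'\le1$, we have $\sigma'=2AW'-1\le AW'$ almost everywhere. Taking $S=\{\sigma'>0\}$ in (A.1) gives

$$
\int n\,ds\le A\int W'\,d\tau\le A\,[f(b)-f(a)].
$$

Finally, $N\ge2$ implies $n\ge1$ outside a null set, which proves (3.4). □

### A.2 A case of equality

Let $u(c)=-e^{-Ac}$, regarded as a function on $\mathbb R$. Let $r=0$, $[a,b]=[1,2]$, $\eta\in(0,1]$, and $\varepsilon=\min\{1/2,e^{-10A}\}$. Set

$$
f(0)=0,\qquad f(1)=3,\qquad f(2)=4+\eta,
$$

and let $f$ have slope $\varepsilon$ on each of $[0,1)$, $[1,2)$, and $[2,\infty)$. Assumptions 2.1–2.3, (3.2), and (3.3) hold.

A feasible path from $x_0\in\{1,2\}$ stays in $[0,8]$. Write $x_t=k_t+h_t$, where $k_t$ is the largest element of $\{0,1,2\}$ not exceeding $x_t$. Then

$$
u(c_t)\le u(f(k_t)-k_{t+1})+u'(-2)\varepsilon h_t-u'(8)h_{t+1}.
$$

Since $h_0=0$ and $u'(-2)\varepsilon\le u'(8)$, total utility is at most $\sum_t\delta^tu(f(k_t)-k_{t+1})$. Note that $k_t=0$ forces $k_{t+1}=0$.

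Put $V(k)=u(g(k))/(1-\delta)$. By telescoping, both $1$ and $2$ are steady states provided that

$$
V(k)\ge u(f(k)-k')+\delta V(k')\quad\text{for }k\in\{1,2\},\ k'\in\{0,1,2\}.
$$

Each of these inequalities is (3.1) with $(x,y)=(k,k')$. Those with $k=k'$ are identities. The pairs $(1,2)$ and $(2,1)$ require $\rho_-\le\rho\le\rho_+$, where

$$
\rho_-=\frac{u(2+\eta)-u(2)}{u(2)-u(1)},\qquad\rho_+=\frac{u(2+\eta)-u(2)}{u(3+\eta)-u(2+\eta)}.
$$

The pairs with $k'=0$ hold for all $\rho$ below a positive bound independent of $\eta$. For small $\eta$, $\rho_+$ lies below that bound. Since $\ln(\rho_+/\rho_-)=A(1+\eta)=A[f(2)-f(1)]$, equality holds in (3.4). □

## Appendix B Proofs of Section 4 results

### B.1 Curvature of the gain function

**Lemma B.1.** *There is a set $E$ with $\lambda(E)<\infty$ such that, for each $K\in\mathbb N$ and all $\delta\notin E$ close to one,*

$$
\Gamma(\hat x(\delta))-\Gamma(y)\ge\tfrac14K(1-\delta)(y-\hat x(\delta))^2\quad\text{whenever }y\ge0,\ |y-\hat x(\delta)|\le1/K.\tag{B.1}
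$$

*Proof.* Write $\xi(\rho)=\hat x(\delta)$. The function $\zeta(s)=\xi(e^s)$ is monotone, with values in $[0,x^*]$. Apply the Hardy–Littlewood maximal inequality [14, Theorem 7.4] to its Stieltjes measure. It shows that the set of $s$ for which $|\zeta(s')-\zeta(s)|>\alpha|s'-s|$ for some $s'$ has Lebesgue measure at most $6x^*/\alpha$.

Take $\alpha=1/(2K)$, and let $E_K$ be the corresponding set of discount factors. Then $\lambda(E_K)<\infty$. Since $|\ln(1+h/\rho)|\le2|h|/\rho$ for $|h|\le\rho/2$, every $\delta\notin E_K$ satisfies

$$
|\xi(\rho+h)-\xi(\rho)|\le\frac{|h|}{K\rho}\quad\text{for }|h|\le\rho/2.\tag{B.2}
$$

Fix $\delta\notin E_K$, and write $\xi=\xi(\rho)$ and $H(y)=g(y)-\rho y$. Given $y$ with $|y-\xi|\le1/K$, put $h=-K\rho(y-\xi)/2$ and $\xi'=\xi(\rho+h)$. By the definitions of $\xi'$ and $\xi$,

$$
H(y)-hy\le H(\xi')-h\xi'\le H(\xi)-h\xi'.
$$

Hence, by (B.2),

$$
H(y)-H(\xi)\le h(y-\xi)+\frac{h^2}{K\rho}=-\tfrac14K\rho\,(y-\xi)^2 .
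$$

Multiplying by $\delta$ gives (B.1).

Now choose $\delta_K<1$ with $\lambda(E_K\cap(\delta_K,1))\le2^{-K}$, and let $E=\bigcup_K\big(E_K\cap(\delta_K,1)\big)$. □

### B.2 Uniform entry into a neighborhood

Put $F(x)=f(x)+x$. By (4.1) and upper semicontinuity, the sets $\{g\ge g^*-\varepsilon\}$ are compact for small $\varepsilon>0$, and they decrease to $\{x^*\}$. Let $I_\varepsilon=[a,b]$ be the convex hull of such a set. It may be a single point. As $\varepsilon\downarrow0$,

$$
\omega_\varepsilon\equiv F(b)-F(a)\le\varepsilon+2(b-a)\to0 .
$$

For $x,y\in I_\varepsilon$,

$$
|f(x)-y-g^*|\le|f(x)-f(x^*)|+|y-x^*|\le\omega_\varepsilon.\tag{B.3}
$$

Take $\varepsilon$ small enough that $\omega_\varepsilon\le g^*/2$, $a>0$, and $r(b)\le a$. The last requirement can be met because $r_+(x^*)<x^*$. Every point of $I_\varepsilon$ is then feasible from every point of $I_\varepsilon$.

**Lemma B.2.** *For each such $\varepsilon$ and each compact $X\subset(0,\infty)$, there is $T\in\mathbb N$ such that, for all $\delta$ close to one, every optimal capital path from $X$ lies in $I_\varepsilon$ for all $t\ge T$.*

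*Proof.* By (2.2), $\Gamma(y)-\Gamma(x^*)\le-\delta[g^*-g(y)]+(1-\delta)x^*$. Thus (3.6) with $z=x^*$ shows that every optimal path satisfies

$$
\sum_{t=1}^\infty\delta^t[g^*-g(x_t)]\le\Lambda_\delta(x_0)\equiv f(x_0)-g^*+\frac{u(g^*)/(1-\delta)-v(x_0)}{u'(g^*)}.\tag{B.4}
$$

First fix $x_0>0$. The path in Lemma 4.1(i) gives a bound $\Lambda_\delta(x_0)\le C_0$ independent of $\delta$. Moving to $x^*$ in one period gives a bound $\Lambda_\delta\le C_1$ on $I_\varepsilon$, also independent of $\delta$.

Choose $T>2C_0/\varepsilon$. If $\delta^T\ge1/2$, then (B.4) forces $x_t\in I_\varepsilon$ for some $t\le T$. If the path later left $I_\varepsilon$, monotonicity would keep it outside forever. Applying (B.4) from its last date in $I_\varepsilon$ would give $\varepsilon\delta/(1-\delta)\le C_1$, which is false for $\delta$ close to one. This proves the lemma when $X$ is a single point.

For general $X$, choose $0<z_-<\min X$ and $z_+>\max X$. Let $\{x_t\}$ be optimal with $x_0\in X$. Follow an optimal path from $z_-$ until it first coincides with $x_t$, if it ever does, and follow $\{x_t\}$ afterwards. The resulting path is optimal from $z_-$, and by Lemma 2.1(i) it never exceeds $\{x_t\}$. In the same way, some optimal path from $z_+$ never falls below $\{x_t\}$. Apply the single-point case to $z_-$ and $z_+$. □

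### B.3 Proof of Proposition 4.2

Let $E$ be given by Lemma B.1. By Assumption 4.2, there are $\eta\in(0,g^*/2)$ and $B>0$ such that

$$
D_z(c)\le\tfrac12B\,(c-g(z))^2\quad\text{whenever }c,\ g(z)\in[g^*-\eta,g^*+\eta].\tag{B.5}
$$

Given $M$, choose an integer $K\ge160B(1+9M^2)$. Then choose $\varepsilon$ as in Section B.2, with

$$
\omega_\varepsilon\le\min\{\eta,\ 1/K,\ 1/(16B)\}.\tag{B.6}
$$

Write $I=I_\varepsilon$. Let $\delta\notin E$ be so close to one that $1-\delta\le1/16$, $\rho x^*\le\varepsilon$, (B.1) holds, and the conclusion of Lemma B.2 holds. Then $\hat x=\hat x(\delta)$ belongs to $I$. Use the notation of Lemma 3.2, and put

$$
\hat c=g(\hat x),\qquad w(y)=|F(y)-F(\hat x)|=|f(y)-f(\hat x)|+|y-\hat x|.
$$

*Step 1: two static estimates.* Let $y\in I$, and abbreviate $d=|y-\hat x|$, $\gamma=\gamma(y)$, and $w=w(y)$. Both $d$ and $\gamma$ are at most $w$, and $w\le\omega_\varepsilon$. By (2.2),

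$$
f(y)-f(\hat x)=\frac{y-\hat x-\gamma}{\delta},\qquad g(y)-\hat c=\rho(y-\hat x)-\frac\gamma\delta .
$$

The first identity gives $w\le3d+2\gamma$, so $w^2\le18d^2+8\gamma^2$. By (B.1) and (B.6),

$$
K(1-\delta)w^2\le72\gamma+8K\gamma^2\le80\gamma.\tag{B.7}
$$

The second identity and (B.6) give

$$
(g(y)-\hat c)^2\le8(1-\delta)^2w^2+8\gamma^2\le\tfrac12(1-\delta)w^2+\frac{\gamma}{2B}.\tag{B.8}
$$

*Step 2: a lower bound on the speed.* Take an optimal path from $X$ and a date $t\ge T$. Put $(x,y,z)=(x_t,x_{t+1},x_{t+2})$ and $\Delta=|F(z)-F(x)|$. We have

$$
f(x)-z-\hat c=[g(y)-\hat c]+[f(x)-f(y)]+[y-z].
$$

Since the path is monotone, $|f(x)-z-\hat c|\le|g(y)-\hat c|+\Delta$. Lemma 3.2 applies because $x,y,z,\hat x\in I$. Together with (B.3), (B.5), and (B.8), it yields

$$
\begin{aligned}
\gamma(y)&\le B(g(y)-\hat c)^2+B\Delta^2+\tfrac12B(1-\delta)w(y)^2\\
&\le\tfrac12\gamma(y)+B\Delta^2+B(1-\delta)w(y)^2 .
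\end{aligned}
$$

By (B.7), $\Delta^2\ge[K/(160B)-1](1-\delta)w(y)^2$. By the choice of $K$,

$$
|F(x_{t+2})-F(x_t)|\ge3M\sqrt{1-\delta}\;w(x_{t+1})\quad\text{for all }t\ge T.\tag{B.9}
$$

*Step 3: convergence.* The sequence $F(x_t)$ is monotone and bounded, so the left side of (B.9) tends to zero. Hence $w(x_t)\to0$, and $x_t$ converges monotonically to $\hat x$. It follows that $w(x_t)$ is nonincreasing and that the left side of (B.9) equals $w(x_t)-w(x_{t+2})$. For $\delta$ close to one, therefore,

$$
w(x_{t+2})\le\frac{w(x_t)}{1+3M\sqrt{1-\delta}}\le e^{-2M\sqrt{1-\delta}}\,w(x_t).
$$

Thus $w(x_t)\le\eta\exp\big(-M(t-T-1)\sqrt{1-\delta}\big)$ for $t\ge T$.

The left side of (4.2) is at most $w(x_t)+w(x_{t+1})$. For $t<T$ it is bounded independently of $\delta$, since $x_t\le f^t(\max X)$. As $T$ does not depend on $\delta$, (4.2) follows. □

## Appendix C Proofs of Section 5 results

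### C.1 A barrier

The first lemma gives conditions under which it pays neither to enter a valley of the gain function nor to jump across it. Grüne and Krügel [6, Lemma 5.2] used a similar comparison of exit costs and later gains.

**Lemma C.1.** *Let $r=0$ and $H(z)=g(z)-\rho z$. Let $0<x\le y'<y''$ and $\theta>0$. Suppose that $g(x)>0$, that $u$ is differentiable at $g(x)$, and that*

(a) *$H\le H(x)$ on $[0,y']$;*

(b) *$H\le H(x)-\theta$ on $(y',y'')$;*

(c) *$\sup H<H(x)+\rho\theta$;*

(d) *$D_x(c)\ge\theta$ for $0\le c\le f(y')-y''$.*

*Then $x$ is a steady state, and no optimal capital path from $x_0\le x$ exceeds $y'$.*

*Proof.* Take a feasible path from $x$. By (3.6), its utility gain over the constant path, divided by $u'(g(x))$, is at most

$$
\sum_{t=0}^\infty\delta^t\big\{\delta[H(x_{t+1})-H(x)]-D_x(c_t)\big\}.
$$

If the path never exceeds $y'$, this sum is nonpositive by (a).

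Otherwise, let $T$ be the first date with $x_{T+1}>y'$. The terms with $t<T$ are nonpositive. By (c), those with $t>T$ add up to less than $\delta^{T+2}\rho\theta/(1-\delta)=\delta^{T+1}\theta$. If $x_{T+1}<y''$, the term with $t=T$ is at most $-\delta^{T+1}\theta$ by (b). If $x_{T+1}\ge y''$, it is at most $\delta^T(\delta\rho\theta-\theta)=-\delta^{T+1}\theta$ by (c) and (d). In both cases the sum is negative.

Thus $x$ is a steady state, and optimal paths from $x$ do not exceed $y'$. By Lemma 2.1(i), an optimal path from $x_0<x$ cannot pass $x$ without visiting it. This proves the last claim. □

### C.2 A family of technologies

Fix $g^*>0$. Let $Q:\mathbb R\to\mathbb R$ be nondecreasing with Lipschitz constant one, positive on $(0,\infty)$, and equal to $\max\{w,-1/2\}$ at each $w\le0$. Define $x^*$ and $G$ by

$$
\int_0^{x^*}Q(w)\,dw=g^*,\qquad G(z)=\int_0^zQ(x^*-s)\,ds.\tag{C.1}
$$

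Then $x^*\ge\sqrt{2g^*}$. The function $G$ is concave, satisfies $G(0)=0$ and $G'\ge-1/2$, attains its maximum $g^*$ only at $x^*$, and tends to $-\infty$. Hence $z+G(z)$ is admissible. In particular, Assumption 2.3 holds because feasible paths are bounded and consumption can be kept bounded away from zero.

We now give $G$ linear pieces and cut a valley into each.

**Lemma C.2.** *Given $g^*>0$, there is $\varepsilon>0$ with the following property. Let $(a_n,b_n]$ be finitely or countably many disjoint intervals with $0<a_n<b_n\le\varepsilon$. Put $\ell_n=(b_n-a_n)/a_n$. Suppose that $\ell_n\le\varepsilon$, and that $\ell_n\to0$ if the family is infinite. Let $d_n\ge b_n-a_n$ and $\sum_nd_n\le\varepsilon$. Suppose that, for each $n$, $u$ is twice continuously differentiable on $[g^*-b_n-d_n,\,g^*)$, with*

$$
-u''/u'\ge144\,\ell_n/d_n\quad\text{on that interval}.\tag{C.2}
$$

*Then there is a continuously differentiable admissible $f$ with $\max g=g^*$ such that each $x_0\in(0,x^*)$ is trapped for all sufficiently small $\rho\in\bigcup_n(a_n,b_n]$. If $\ell_n/d_n$ is bounded, then $f'$ is Lipschitz.*

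*Proof.* *Step 1: construction.* For $\rho\ge0$ and $w\ge0$, put

$$
Y(\rho)=\rho+\sum_{n:\,b_n<\rho}d_n,\qquad Q(w)=\sup\{\rho\ge0:Y(\rho)\le w\}.
$$

Extend $Q$ to negative arguments as above. It has the properties required for (C.1), because $Y(\rho)-\rho$ is nondecreasing and $Y(\rho)\to0$ as $\rho\downarrow0$. Moreover $Q(Y(\rho))=\rho$.

Put $y_n=x^*-Y(b_n)-d_n$. Then $G'=b_n$ on $[y_n,y_n+d_n]$, and these intervals are disjoint. Since $x^*-y_n\le2\varepsilon$, for small $\varepsilon\le1/2$ we have

$$
y_n>0,\qquad G(y_n)\ge g^*-b_n(x^*-y_n)\ge g^*-b_n.\tag{C.3}
$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/3,2/3]$. Define

$$
g(z)=G(z)-\sum_n4\ell_nd_n\,\psi\!\left(\frac{z-y_n}{d_n}\right),\qquad f(z)=z+g(z).
$$

The summands have disjoint supports, and their derivatives are bounded by $4\ell_n\|\psi'\|_\infty$. So $f$ is continuously differentiable. Their second derivatives are bounded by $4(\ell_n/d_n)\|\psi''\|_\infty$, which gives the Lipschitz assertion. For small $\varepsilon$, we have $f'\ge1/2$, and $g>0$ on $(0,x^*]$ by (C.3). As $g\le G$, with equality from $x^*$ onward, $f$ is admissible.

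*Step 2: the global maximum.* Let $\rho\in(a_n,b_n]$, and drop the index $n$. Put

$$
H(z)=g(z)-\rho z,\qquad H_0(z)=G(z)-\rho z,\qquad\theta=2\ell d .
$$

No $b_k$ lies in $[\rho,b)$, so $G'(y+d+s)=b-s$ for $0\le s\le b-\rho$. Hence $\bar x=y+d+b-\rho$ maximizes $H_0$. Every summand in the definition of $g$ vanishes at $y$ and at $\bar x$. Since $H\le H_0$, the point $\bar x$ also maximizes $H$. Using $b-\rho\le d$ and $b-\rho\le\rho\ell$, we obtain

$$
\max H_0-H(y)=(b-\rho)d+\tfrac12(b-\rho)^2\le\tfrac32\rho\ell d<\rho\theta.\tag{C.4}
$$

*Step 3: the barrier.* Put $y'=y+d/3$ and $y''=y+2d/3$. Let $x$ maximize $H$ on $[y,y']$. We verify the conditions of Lemma C.1.

Condition (a) holds because $H\le H_0\le H_0(y)=H(y)\le H(x)$ on $[0,y]$. Condition (c) follows from (C.4). On $(y',y'')$,

$$
H=H_0-2\theta\le H(x)+\rho\theta-2\theta\le H(x)-\theta,
$$

which is (b).

For (d), note that $H(y')\le H(x)$ and $\rho\le1/2$ imply

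$$
f(y')-y''=g(y')-d/3\le g(x)-d/6 .
$$

Also $g^*-b\le g(y)\le g(x)<g^*$, by (C.3) and $H(y)\le H(x)$. Thus (C.2) applies on $[g(x)-d/6,\,g(x)]$, where $u'\ge u'(g(x))$. Integrating twice gives

$$
D_x(g(x)-d/6)\ge\frac12\cdot\frac{144\,\ell}{d}\left(\frac d6\right)^2=\theta .
$$

As $D_x$ is nonincreasing to the left of $g(x)$, (d) follows.

By Lemma C.1, optimal paths from $x_0\le y$ never exceed $y'$. By Lemma 2.1(iii), optimal paths from $x^*$ never fall below $\bar x>y'$. So every $x_0\in(0,y]$ is trapped. Finally, $b\le2\rho$, and therefore

$$
x^*-y=b+\sum_{k:\,b_k\le b}d_k\to0\quad\text{as }\rho\downarrow0.\qquad\square
$$

### C.3 Proof of Proposition 5.1

Choose $\kappa>0$ such that $-u''/u'\ge\kappa$ near $g^*$, and put $K=\max\{1,144/\kappa\}$. The discount rates corresponding to $E$ lie in an open set $O\subset(0,\infty)$ with $\int_Od\rho/\rho<\infty$.

Let $(a_n,b_n)$ be the components of $O\cap(0,R)$. Each $a_n$ is positive, and $\sum_n\ln(b_n/a_n)\to0$ as $R\downarrow0$. Hence $\sum_n\ell_n\to0$ as well. Put $d_n=K\ell_n$. For small $R$, all hypotheses of Lemma C.2 hold, and $\ell_n/d_n$ is constant. □

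### C.4 Proof of Proposition 5.2

Let $g^*=1$ and $u'(1)=1$. For $c\ne1$ near one, set

$$
u'(c)=1+(1-c)\,\big|\ln|1-c|\big|^3 .
$$

Near one, this function is strictly decreasing and Hölder continuous with every exponent less than one. Extend it to a positive, strictly decreasing function on $\mathbb R_+$ that is smooth away from one. For $c<1$ close to one, $-u''(c)/u'(c)\ge\frac12|\ln(1-c)|^3$.

For $n\ge n_0$, take

$$
(a_n,b_n]=\left(\frac1{n+1},\frac1n\right],\qquad d_n=\frac1{n\ln^2n}.
$$

Then $\ell_n=1/n$, $\sum_nd_n<\infty$, and $b_n+d_n\le2/n$. For large $n$, we have $d_n\ge b_n-a_n$ and

$$
\tfrac12\ln^3(n/2)\ge144\ln^2n=144\,\ell_n/d_n .
$$

So Lemma C.2 applies when $n_0$ is large. The intervals $(a_n,b_n]$ cover $(0,1/n_0]$. □

### C.5 Proof of Proposition 5.3

For $k\ge4$, choose $R_k\in(0,2^{-k-2}]$ such that $R_{k+1}<R_k/4$, and $m(\delta)\ge2^k$ whenever $\rho\le R_k$. Put $J_k=[R_k/2,R_k]$, and let $E'$ be the set of $\delta$ with $\rho\in\bigcup_kJ_k$. Then $\lambda(E')=\infty$.

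Choose a continuous $q:(0,\infty)\to\mathbb R_+$ with $q=2^{-k}$ on $J_k$ and $\int_0^\infty q(s)\,ds/s<\infty$. On $\mathbb R_+$, let $Q$ be the inverse of

$$
Y(\rho)=\rho+\int_0^\rho q(s)\,\frac{ds}s .
$$

Define $G$ by (C.1) with $g^*=1$, and put $f(z)=z+G(z)$. This function is concave, admissible, continuously differentiable, and twice continuously differentiable on $(0,x^*)$. For $\rho\in J_k$,

$$
\hat x=x^*-Y(\rho)\in(0,x^*),\qquad0<-f''(\hat x)=1/Y'(\rho)\le2^k\rho,
$$

after discarding finitely many $k$ if necessary.

Fix such a $\rho$. The optimal path from $x^*$ is interior, so $c_{t+1}=\delta f'(x_{t+1})c_t$. If it does not converge to $\hat x$, there is nothing to prove. Suppose that it does.

The path never reaches $\hat x$. Indeed, if $x_{t+1}=\hat x$, monotone convergence gives $x_{t+2}=\hat x$. The Euler equation then gives $c_t=c_{t+1}$, and hence $x_t=\hat x$. Working backward contradicts $x_0=x^*$.

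By the mean value theorem, $z_t=x_t-\hat x$ satisfies a second-order linear recurrence with convergent coefficients. The limiting characteristic equation is

$$
(1-\mu)(1/\delta-\mu)=\delta\,|f''(\hat x)|\,g(\hat x)\,\mu .
$$

It has one root $\mu\in(0,1)$ and one root greater than one. Poincaré's theorem [3, Section 8.2] states that, when the limiting roots have distinct moduli, the ratio of consecutive terms of a nonvanishing solution tends to one of them. Since $z_t\to0$, we have $z_{t+1}/z_t\to\mu$.

The characteristic equation gives $(1-\mu)^2\le2^k\rho\le1/4$. Therefore

$$
-\ln\mu\le2(1-\mu)\le2^{(k+3)/2}\sqrt{1-\delta}<m(\delta)\sqrt{1-\delta},
$$

which proves the claim. □
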